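# THE RISK OF GRAPH PENALIZED TRANSITION ESTIMATES AT EVERY SAMPLE SIZE

Claude

*Autonomous unpublished manuscript*

## Abstract

A transition law can be estimated from few visits by adding to the likelihood a penalty on differences between neighboring states. The existing finite-sample theorem for this estimator requires a visit at every state, a small Newton decrement, and an estimate that gives no mass to unobserved successors. We remove all three conditions. For every graph, transition law, vector of visit counts and coefficient, we determine the expected Hellinger error plus roughness of the exact estimator, from above and from below, up to universal constants. The answer is an approximation error plus an explicit variance, in which each transition contributes the smaller of its expected count and its leverage. We also bound the distance to the linear graph smoother when pooled counts are large, even if every raw count is zero or one. When pooled counts are bounded, the errors of the two estimators can differ by a factor of order $\sqrt N$ on $N$ states. On a cycle with one visit per state and $K$ successors, the exact estimator attains the minimax rate $\min\{1,K^{3/4}N^{-1/2}\}$.

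## 1 Introduction

A model-based agent usually sees each state too few times to estimate its transition law in isolation. Gradient penalized latent dynamics (Sonigra & Kumar, 2026; Anonymous, 2027) starts from a remedy in finite MDPs: add a graph Dirichlet energy to the negative log-likelihood, so that rows borrow data from their neighbors.

The statistical analysis of Anonymous (2027) concerns a linear smoother that approximates this estimator. Their Theorem 1 supplies the link. Suppose that all states are visited and that the estimator is restricted to the observed successors. If the Newton decrement $\delta$ at the empirical frequencies is below $1/4$, the estimator lies within $O(\delta^2)$ of one Newton step. As that paper notes, the restriction fails when data is sparse, because sharing information means assigning mass to successors seen only at neighbors. The regime that motivates the penalty is thus left without a guarantee. We analyze the unrestricted estimator directly.

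**Contributions.** There are three.

1. **A two-sided risk formula without regularity conditions** (Section 3). Self-concordance analyses give upper bounds under smallness or sample-size conditions (Marteau-Ferey et al., 2019; Anonymous, 2027). Theorem 1 gives matching upper and lower bounds for each instance. It allows unvisited states and zero probabilities, and it has no logarithmic factors.
2. **A certified remainder in the sparse regime** (Section 4). Theorem 2 compares the exact estimator with the linear smoother on the whole product of simplices. The same calculation sharpens the earlier theorem in its own setting.
3. **A separation and a minimax rate** (Section 5). The variance formula of the smoother does not extend to the exact estimator, even up to constants. On the cycle, the exact estimator is minimax optimal jointly in the numbers of states and successors.

Related work is reviewed in Appendix A, and all proofs are in Appendices B to D.

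## 2 Pooling Counts Across a State Graph

**Sampling model.** Fix an action. There are $N$ source states and $K$ successors, with $K=N$ in an MDP. Let $\mathcal P$ be the set of row-stochastic $N\times K$ matrices, and let $P\in\mathcal P$ be the true law. State $s$ is visited a fixed number $n_s\ge0$ of times, and each visit draws a successor independently from the row $P_s$. Write $c_{sj}$ for the counts and $\hat p_{sj}=c_{sj}/n_s$ for the frequencies.

A *cell* is a pair $(s,j)$ with $n_s>0$. Sums without indices run over cells, and operations inside them are entrywise. Terms weighted by a zero count are omitted, and $0/0=0$. The letter $C$ denotes a universal positive constant that may change from line to line.

**The estimator.** Let $W_{kl}\ge0$ be symmetric edge weights with Laplacian $L$. For matrices or vectors indexed by states, put
$$\mathcal E(Q,Q')=\sum_{\{k,l\}}W_{kl}\langle Q_k-Q_l,\,Q'_k-Q'_l\rangle,\qquad \mathcal E(Q)=\mathcal E(Q,Q).$$
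For $\lambda>0$, the exact penalized estimator is
$$\hat P\in\arg\min_{Q\in\mathcal P}\Big\{-\sum c\log Q+\lambda\mathcal E(Q)\Big\}.\tag{1}$$
A connected component with no visited state contributes nothing to the quantities below, so we delete such components.

**The loss.** Error is measured by the visit-weighted triangular discrimination
$$\Delta(Q,Q')=\sum n\,\frac{(Q-Q')^2}{Q+Q'}.$$
It lies between the squared Hellinger distance $\sum n(\sqrt Q-\sqrt{Q'})^2$ and twice that quantity. In particular, $\Delta(Q,Q'')\le4\Delta(Q,Q')+4\Delta(Q',Q'')$.

**Leverage.** With $D=\operatorname{diag}(n_s)$ and $t>0$, define
$$G_t=(D+2\lambda tL)^{-1},\qquad r_s(t)=G_t(s,s),\qquad \psi_s(t)=\min\{t,r_s(t)\},$$
and set $\psi_s(0)=0$. The matrix $G_tD$ is the graph-ridge smoother for observations of variance $t$. Its diagonal entry $n_sr_s(t)$ is the leverage of state $s$.

## 3 Characterizing the Risk

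Consider first the smoother $S=(I+\lambda L)^{-1}$ applied to a vector $y$ with mean $\theta$ and identity covariance. It satisfies
$$\mathbb E\big[\|Sy-\theta\|_2^2+\lambda\mathcal E(Sy)\big]=\min_q\big\{\|q-\theta\|_2^2+\lambda\mathcal E(q)\big\}+\operatorname{Tr}S.$$
The main result is the counterpart of this identity for the nonlinear estimator (1). Define the risk, bias and variance by
$$\mathcal R=\mathbb E\big[\Delta(\hat P,P)+\lambda\mathcal E(\hat P)\big],\qquad \mathcal B=\min_{Q\in\mathcal P}\big\{\Delta(Q,P)+\lambda\mathcal E(Q)\big\},$$
$$\mathcal V=\sum_{s,j}n_s(1-P_{sj})\,\psi_s(P_{sj}).$$

**Theorem 1 (Two-sided bias–variance formula).** *There is a universal constant $C$ such that, for all $N$ and $K$, all weights, all visit counts, all $P\in\mathcal P$ and all $\lambda>0$,*
$$C^{-1}(\mathcal B+\mathcal V)\ \le\ \mathcal R\ \le\ C(\mathcal B+\mathcal V).$$
*In particular, $\mathbb E\Delta(\hat P,P)\le C(\lambda\mathcal E(P)+\mathcal V)$.*

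Two features of $\mathcal V$ describe how the penalty works. A transition of probability $p$ is smoothed with effective coefficient $2\lambda p$, so unlikely transitions are smoothed less. And no transition contributes more than its expected count $n_sp$, which is why no lower bound on the probabilities is needed.

**Remark 1 (Planning).** For every $v\in[0,1]^K$, Cauchy–Schwarz applied to $v-\frac12$ gives $\sum_sn_s\langle\hat P_s-P_s,v\rangle^2\le\frac12\Delta(\hat P,P)$. Theorem 1 therefore controls the value-target error that enters simulation-lemma bounds, simultaneously for all bounded value functions.

## 4 Certifying the Linear Smoother

Theorem 1 determines the order of the risk. When enough data is pooled, the estimator itself is close to a linear smoother.

Suppose that $P$ is positive on all cells. Let $Z$ minimize the Fisher surrogate
$$\tfrac12\sum n\,(Z-\hat p)^2/P+\lambda\mathcal E(Z)\tag{2}$$
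over matrices with unit row sums. This is the graph-ridge smoother with the full multinomial covariance. Its natural norm is $\|Y\|_H^2=\sum nY^2/P+2\lambda\mathcal E(Y)$. With all extrema taken over visited states, define
$$m=\min_{s,j}\frac{P_{sj}}{r_s(P_{sj})},\qquad \beta=\max_{s,j}\Big|\frac{\mathbb EZ_{sj}}{P_{sj}}-1\Big|,\qquad A=\max_{s,k,j}\frac{P_{sj}}{P_{kj}}.$$
Since $1/r_s\ge n_s$ acts as an effective number of visits, $m$ is the smallest *pooled count*. The number $\beta$ is the relative bias of the smoother.

**Theorem 2 (Remainder beyond the observed support).** *Let $\eta\in(0,1)$ and $\epsilon=\beta+2\sqrt{A\log(4NK/\eta)/m}$. If $A\epsilon\le1/48$, then with probability at least $1-\eta$ we have $Z\in\mathcal P$ and*
$$\Delta(\hat P,Z)+\lambda\mathcal E(\hat P-Z)\ \le\ CA\,\epsilon^2\,\|Z-P\|_H^2 .$$
*Moreover, $\beta^2\le2A\lambda\mathcal E(P)/m$ always holds.*

Thus the remainder is of smaller order than the error of the smoother as $\epsilon\to0$ with $A$ bounded. No individual state needs many visits.

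**The observed face.** For comparison with the earlier theorem, suppose that every state is visited. Let $\hat P^{\mathcal O}$ minimize (1) among matrices that vanish where $c=0$. Let $Z^{\mathcal O}$ be the Newton step from $\hat p$ on that face. Write $\|Y\|_0^2=\sum cY^2/\hat p^2$, and let $\delta$ be the corresponding dual norm of $Y\mapsto2\lambda\mathcal E(\hat p,Y)$ on the tangent space of the face.

**Proposition 1 (Remainder on the face).** *Let $x=Z^{\mathcal O}/\hat p-1$ on the observed cells. If $\max|x|\le1/2$, then, whatever the value of $\delta$,*
$$\sum c\,\frac{(\hat P^{\mathcal O}-Z^{\mathcal O})^2}{\hat P^{\mathcal O}Z^{\mathcal O}}+2\lambda\mathcal E(\hat P^{\mathcal O}-Z^{\mathcal O})\le2\sum c\,x^4.$$
*If $\delta<1/4$, the hypothesis holds and $\|\hat P^{\mathcal O}-Z^{\mathcal O}\|_0\le2\delta^2/\sqrt{c_{\min}}$, where $c_{\min}$ is the smallest positive count.*

The last assertion contains the bound of Anonymous (2027, Theorem 1).

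## 5 Verification on Two Graphs

Both examples have one visit per state. The observed face is then the single point $\hat p$, so results confined to it carry no information.

**The complete graph.** The variance of a linear smoother $S$ is proportional to $\operatorname{Tr}S^2$. This formula fails for the exact estimator.

**Proposition 2 (Separation).** *Let $N\ge16$, $K=2$, $n_s=1$, $W_{kl}=1/N$, $\lambda=N/32$, and $P_s=(p,1-p)$ with $p=N^{-1/2}$. Then $Z=S\hat p$ with $S=(I+4\lambda p(1-p)L)^{-1}$, and*
$$\mathbb E\Delta(Z,P)\le\operatorname{Tr}S^2\le115,\qquad \mathbb E\Delta(\hat P,P)\ge\sqrt N/4.$$

Here $\mathcal B=0$ and $\mathcal V\le2\sqrt N$, so Theorem 1 gives the correct order for the loss alone. Also $A=1$, $\beta=0$ and $m$ is of constant order. A condition on the pooled count is therefore necessary in Theorem 2.

**The cycle.** Let $N\ge3$ states lie on a cycle with unit weights, with $n_s=1$ and $K\ge2$. Then
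$$r_s(t)\le N^{-1}+(\lambda t)^{-1/2}.\tag{3}$$
Let $\mathcal F=\{P\in\mathcal P:\mathcal E(P)\le1/N\}$, the discrete unit Sobolev ball.

**Corollary 1 (Minimax rate).** *With $\lambda=K^{3/4}N^{3/2}$, and up to universal constants,*
$$\sup_{P\in\mathcal F}\frac{\mathbb E\Delta(\hat P,P)}N\ \asymp\ \inf_{\tilde P}\sup_{P\in\mathcal F}\frac{\mathbb E\Delta(\tilde P,P)}N\ \asymp\ \min\Big\{1,\frac{K^{3/4}}{\sqrt N}\Big\},$$
*where the infimum is over all estimators with values in $\mathcal P$.*

Theorem 2 also applies on this graph. Take $P_s=\pi(s/N)$ for a fixed positive periodic Lipschitz map $\pi$, with $\lambda=N^{4/3}$ and $\eta=1/N$. Then $1/m=O(N^{-2/3})$ by (3), and $\lambda\mathcal E(P)=O(N^{1/3})$. Hence $\epsilon^2=O(N^{-1/3})$.

## 6 Scope and Limitations

The visit counts are fixed in advance, as with a generative model. Counts that depend on previously observed successors are not covered. The lower bound of Theorem 1 concerns loss plus roughness. For the loss alone we prove the upper bound in general and its sharpness in the two settings of Section 5. The constants are not optimized. Theorem 2, unlike Theorem 1, needs positive probabilities and depends on $A$. All results concern the finite-state estimator, and we make no claim about learned latent models.

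## 7 Conclusion

The risk of the graph penalized transition estimate is equivalent to an explicit sum of bias and variance at every sample size. When pooled counts are large and the relative bias is small, the estimate agrees with the linear smoother to first order. When pooled counts are bounded, the two can behave very differently, and Theorem 1 continues to describe the exact one.

## A Extended related work

**Graph and roughness penalties.** Penalized likelihood for sparse tables goes back at least to Simonoff (1983). Program (1) is a Laplacian regularized stratified model in the sense of Tuck et al. (2019), who study its computation. For least squares, minimax properties of Laplacian smoothing are studied by Sadhanala et al. (2016) and Green et al. (2021). Proposition 2 shows that least-squares risk formulas need not transfer to (1). For two outcomes, the exponent $1/2$ in Corollary 1 parallels the log-loss regret of Lipschitz classes (Bilodeau et al., 2020).

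**Penalized likelihood.** Marteau-Ferey et al. (2019) bound excess risk by a bias and a degrees-of-freedom term. They assume a minimum sample size and a bounded form of generalized self-concordance, which $-\log$ does not satisfy near zero. Finite-sample linear expansions of penalized estimators are developed by Bellec & Kuchibhotla (2019) and Spokoiny (2024). Theorem 2 is an expansion of that kind, under conditions on the pooled count and the relative bias.

**Instance-wise risk.** Chatterjee (2014) characterizes the error of convexly constrained Gaussian least squares at each parameter. For a single discrete distribution, Mourtada (2025) bounds the Hellinger error of the frequencies by an effective support size, and Shang (2026) determines the instance-wise KL risk of additive smoothing. We know of no earlier two-sided result for likelihoods coupled through a graph.

**Borrowed techniques.** Bounded transforms of likelihood ratios in convex models come from van de Geer (1993), Patilea (2001) and Baraud & Birgé (2018). Dyadic truncation of a Dirichlet form is classical (Bakry et al., 1995). Identity (16) is a multinomial form of the identity of Hudson (1978). The minimax lower bound uses Assouad's method.

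## B Proof of the bias–variance formula

Throughout the appendices, $\Theta=\hat P$ and $\xi=c-nP$.

### B.1 Green functions and dyadic levels

For a vector $u$ indexed by states, put $\|u\|_t^2=\sum_kn_ku_k^2/t+2\lambda\mathcal E(u)=u^\top G_t^{-1}u/t$.

**Lemma 1.** *Let $s$ be visited, let $k$ be any state, and let $t>0$.*

1. *$\sum_ln_lG_t(k,l)=1$ and $0\le G_t(k,s)\le r_s(t)\le1$.*
2. *$\|G_t(\cdot,s)\|_t^2=r_s(t)/t$.*
3. *$r_s(t)$ is nonincreasing and $tr_s(t)$ is nondecreasing. There is a unique $\kappa_s\in(0,1]$ with $r_s(\kappa_s)=\kappa_s$.*

*Proof.* The sum in (1) follows from $G_t^{-1}\mathbf 1=n$. The vector $f=G_t(\cdot,s)$ is the unique minimizer of $f^\top G_t^{-1}f-2f_s$. Clipping $f$ to $[0,f_s]$ does not increase this objective, so $0\le f\le f_s$. The sum then gives $n_sr_s(t)\le1$.

Part (2) is immediate. The monotonicities hold because $D+2\lambda tL$ increases and $D/t+2\lambda L$ decreases in the semidefinite order. Finally, $r_s$ is continuous, positive, nonincreasing and at most one, so it has a unique fixed point. □

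A *level* is a number $t=2^i$ with $i\in\mathbb Z$. Define the ramp $\sigma_t(x)=\min\{1,(2x/t-1)_+\}$. The quantity $t\sigma_t(x)$ is twice the length of $[t/2,t]\cap[0,x]$. Summing over levels gives, for $x,y\ge0$,
$$\sum_tt\,|\sigma_t(x)-\sigma_t(y)|=2|x-y|,\qquad \sum_tt\,\sigma_t(x)=2x.\tag{4}$$

**Lemma 2.** *Let $\mathcal C$ be a deterministic set of cells, each with a deterministic level $t=t_{sj}$. For any random vectors $u^{jt}$, which may depend on the data,*
$$\mathbb E\Big|\sum_{\mathcal C}\xi_{sj}\frac{u^{jt}_s}{t}\Big|\le\Big(\mathbb E\sum_{j,t}\|u^{jt}\|_t^2\Big)^{1/2}\Big(\sum_{\mathcal C}n_sP_{sj}(1-P_{sj})\frac{r_s(t)}t\Big)^{1/2}.$$

*Proof.* Let $\xi^{jt}$ be column $j$ of $\xi$, restricted to the cells of $\mathcal C$ at level $t$. The squared dual norm of $\xi^{jt}/t$ with respect to $\|\cdot\|_t$ is $(\xi^{jt})^\top G_t\xi^{jt}/t$. Entries of one column are independent and centered, so only diagonal terms survive in its expectation. Apply Cauchy–Schwarz. □

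### B.2 The upper bound

*Step 1: a reference law and three kinds of cells.* Let $\bar P$ attain the minimum that defines $\mathcal B$. By definition $\mathcal B\le\mathcal R<\infty$, and so
$$\mathbb E\big[\Delta(\Theta,\bar P)+\lambda\mathcal E(\Theta)\big]+\lambda\mathcal E(\bar P)\le C\mathcal R.\tag{5}$$
Call a cell *matched* if $\bar P_{sj}>0$ and $\frac12\le P_{sj}/\bar P_{sj}\le2$. On any other cell $|P-\bar P|\ge(P+\bar P)/3$, so
$$\sum_{\rm unmatched}n(P+\bar P)\le9\mathcal B.\tag{6}$$

Fix $\vartheta\in(0,1]$. A matched cell is *rare* if $P_{sj}\le\vartheta\kappa_s$, and *regular* otherwise. Put $V_0=\sum_{\rm rare}nP$. Constants written $C$ never depend on $\vartheta$, and constants written $C_\vartheta$ depend only on $\vartheta$.

Whenever $P_{sj}\le\kappa_s$, we have $\psi_s(P_{sj})=P_{sj}$. On a regular cell,
$$r_s(P_{sj})\le\vartheta^{-2}\psi_s(P_{sj}).\tag{7}$$
Indeed, $\psi_s=r_s$ on $[\kappa_s,1]$. For $\vartheta\kappa_s<p<\kappa_s$, Lemma 1 gives $r_s(p)\le\kappa_s^2/p\le\vartheta^{-2}p$.

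Give a rare cell the level with $\kappa_s\le t<2\kappa_s$. Give a regular cell the level with $t\le\bar P_{sj}<2t$. All these levels are at most one. On a regular cell $t/2\le P_{sj}<4t$, so $r_s$ and $\psi_s$ change by at most a factor $4$ between $t$ and $P_{sj}$.

*Step 2: the basic inequality.* We have $\Theta>0$ wherever $c>0$. First-order optimality gives, for every $Q\in\mathcal P$,
$$\sum c\,(Q/\Theta-1)\le2\lambda\mathcal E(\Theta,Q-\Theta)\le\lambda\mathcal E(Q)-\lambda\mathcal E(\Theta).\tag{8}$$
Let $\Gamma(a,b)=(a-b)/(a+b)\in[-1,1]$. For $a>0$ and $b\ge0$,
$$\frac ba-1=-2\Gamma(a,b)+\frac{(a-b)^2}{a(a+b)}\ge-2\Gamma(a,b)+\Gamma(a,b)^2.\tag{9}$$
Set $g=\Gamma(\Theta,\bar P)$, at all states. Taking $Q=\bar P$ in (8) yields
$$\lambda\mathcal E(\Theta)+\sum cg^2\le\mathcal B+2\sum cg.\tag{10}$$

Now write $c=\xi+n\bar P+n(P-\bar P)$. Since $2\bar Pg=(\Theta-\bar P)-(\Theta+\bar P)g^2$ and rows sum to one, $2\sum n\bar Pg=-\Delta(\Theta,\bar P)$. On matched cells,
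$$2|P-\bar P||g|\le\tfrac12\bar Pg^2+6\frac{(P-\bar P)^2}{P+\bar P}.$$
Using (6) on the remaining cells, we obtain
$$2\sum cg\le2\sum\xi g-\tfrac12\Delta(\Theta,\bar P)+C\mathcal B.\tag{11}$$

*Step 3: the noise term.* We claim that
$$\mathbb E\sum\xi g\le C\mathcal B+2\min\{V_0,\mathcal V\}+C\vartheta^{-1}\sqrt{\mathcal R\mathcal V}.\tag{12}$$
Since $\mathbb E|\xi|\le2nP(1-P)$, the unmatched and rare cells contribute at most the first two terms.

For the regular cells, apply Lemma 2 with $u^{jt}_k=t\sigma_t(\bar P_{kj})g_{kj}$. On a regular cell at level $t$ we have $u^{jt}_s/t=g_{sj}$. By (7), the second factor in the lemma is at most $C\vartheta^{-1}\sqrt{\mathcal V}$.

For the first factor, (4) gives $\sum_t(u_k^{jt})^2/t\le2\bar P_{kj}g_{kj}^2$. Next fix an edge $\{k,l\}$. Write $(a,b)=(\Theta_{kj},\bar P_{kj})$ and $(a',b')=(\Theta_{lj},\bar P_{lj})$, labeled so that $b\le b'$. Let $d=\max\{|a-a'|,|b-b'|\}$. If $b>0$, then
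$$b\,|\Gamma(a,b)-\Gamma(a',b')|=\frac{2b\,|b'(a-a')+a'(b'-b)|}{(a+b)(a'+b')}\le2d,$$
and the bound is trivial if $b=0$. By (4),
$$\sum_t|u^{jt}_k-u^{jt}_l|\le2b|g_{kj}-g_{lj}|+2|b-b'|\le6d.$$
Consequently
$$\sum_{j,t}\|u^{jt}\|_t^2\le2\Delta(\Theta,\bar P)+72\lambda\big(\mathcal E(\Theta)+\mathcal E(\bar P)\big).$$
By (5) its expectation is at most $C\mathcal R$, which proves (12).

*Step 4: conclusion.* Take $\vartheta=1$. Combine (10)–(12) with $\Delta(\Theta,P)\le4\Delta(\Theta,\bar P)+4\mathcal B$. This gives $\mathcal R\le C(\mathcal B+\mathcal V+\sqrt{\mathcal R\mathcal V})$, and hence $\mathcal R\le C(\mathcal B+\mathcal V)$. □

### B.3 The lower bound

Put $\mathrm{Err}=\mathcal R+\sqrt{\mathcal R\mathcal V}$. Since $\mathcal B\le\mathcal R$, it suffices to prove $\mathcal V\le C\,\mathrm{Err}$. We insert into (8) competitors that follow the noise at a small cost in energy. Throughout, $\vartheta\le1/4$; its value is fixed in Step 6.

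*Step 1: reduction to two classes.* Let $\mathcal C_0$ be the rare cells, and let $\mathcal C_1$ be the regular cells with $\bar P_{sj}\le1/2$. Rare cells also have $\bar P_{sj}\le1/2$, and $V_0\le2\mathcal V$. Put $V_1=\sum_{\mathcal C_1}n_s\psi_s(P_{sj})$.

Each row has at most one cell with $\bar P_{sj}>1/2$. If that cell is matched, then $P_{sj}>1/4$, so $\psi_s(P_{sj})\le\min\{1,4r_s(1)\}$. Therefore
$$(1-P_{sj})\psi_s(P_{sj})=\sum_{i\ne j}P_{si}\psi_s(P_{sj})\le4\sum_{i\ne j}\psi_s(P_{si}).$$
Together with (6), this gives
$$\mathcal V\le5(9\mathcal B+V_0+V_1).\tag{13}$$

*Step 2: an inequality for every competitor.* Let $\phi(y)=1-4/(1+y_+)^2$. This function is nondecreasing and $8$-Lipschitz, with values in $[-3,1]$. It has $\phi(1)=0$, $\phi'(1)=1$ and $|\phi''|\le24$ on $(0,\infty)$. It follows that, for all real $y,z$ and all $z'\ge0$,
$$\phi(1+z)\ge z-12z^2,\qquad \phi(y-z')\ge\phi(y)-8\min\{1,z'\}.$$

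For $Q\in\mathcal P$ and a matched cell with $c>0$, define the slack
$$\zeta=Q/\Theta-1+2g+g^2-\phi(Q/\bar P).$$
Clearly $\zeta\ge Q/\Theta-3$.

We also have $\zeta\ge0$. To see this, let $\gamma=\Gamma(Q,\bar P)$. Then $\phi(Q/\bar P)=2\gamma-\gamma^2$ and $(1-\gamma g)\Gamma(Q,\Theta)=\gamma-g$. By (9),
$$Q/\Theta-1\ge2\Gamma(Q,\Theta)\ge2\gamma-2g-2|\gamma g|\ge2\gamma-\gamma^2-2g-g^2.$$

By (10) and (11), $\sum c(2g+g^2)\le4\sum\xi g+C\mathcal B$. On unmatched cells, $Q/\Theta-1+2g+g^2\ge-2$. Hence (6), (8) and (12) show that every random $Q\in\mathcal P$ satisfies
$$\mathbb E\sum_{\rm matched}c\,\big(\phi(Q/\bar P)+\zeta\big)\le\lambda\mathbb E\mathcal E(Q)+8V_0+C_\vartheta\mathrm{Err}.\tag{14}$$

*Step 3: the competitors and their energy.* Fix $\nu\in\{0,1\}$ and $\alpha\in(0,1/4]$. To each $(s,j)\in\mathcal C_\nu$, with its level $t$, attach the vector
$$w^{sj}_k=\begin{cases}G_t(k,s),&\nu=0,\\[2pt] a_{sj}\,G_t(k,s)\,\sigma_t(\bar P_{kj}),\quad a_{sj}=\min\{1,t/r_s(t)\},&\nu=1.\end{cases}$$
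In both cases $0\le w_k^{sj}\le G_t(k,s)$ and $w_k^{sj}\le\rho_{sj}:=w^{sj}_s\le t$. By Lemma 1, $\rho_{sj}\ge\kappa_s/2$ if $\nu=0$, and $\rho_{sj}=\psi_s(t)$ if $\nu=1$. Set $\rho_{sj}=0$ outside $\mathcal C_\nu$.

Let $U^{sj}$ be the matrix with rows $w_k^{sj}(e_j-\bar P_k)$, each of which sums to zero. With $\Pi$ the row-wise Euclidean projection onto the simplex, define
$$U=\sum_{\mathcal C_\nu}\xi_{sj}U^{sj},\qquad Q=\Pi(\bar P+\alpha U).$$
We claim that
$$\lambda\mathbb E\mathcal E(Q)\le C\mathcal B+C\alpha^2V_\nu.\tag{15}$$

The covariance of $\xi$ is at most $\operatorname{diag}(nP)$ in the semidefinite order. Thus $\mathbb E\,\mathsf q(U)\le\sum_{\mathcal C_\nu}nP\,\mathsf q(U^{sj})$ for every positive semidefinite quadratic form $\mathsf q$. Since $\Pi$ is $1$-Lipschitz, (15) will follow from
$$\lambda\sum_{\mathcal C_\nu}nP\,\mathcal E(U^{sj})\le C(\mathcal B+V_\nu).$$
On an edge,
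$$\|U^{sj}_k-U^{sj}_l\|_2^2\le4(w^{sj}_k-w^{sj}_l)^2+2(w^{sj}_k)^2\|\bar P_k-\bar P_l\|_2^2.$$
The second term contributes at most $C\mathcal B$ in total, because $\sum_jP_{sj}=1$ gives
$$\sum_{\mathcal C_\nu}n_sP_{sj}(w_k^{sj})^2\le\sum_{t\le1}t\sum_sn_sG_t(k,s)=2.$$
For the first term with $\nu=0$, use $\lambda\mathcal E(w^{sj})\le r_s(t)/t\le1$. With $\nu=1$, use
$$(w^{sj}_k-w^{sj}_l)^2\le2a_{sj}^2\big(G_t(k,s)-G_t(l,s)\big)^2+2a_{sj}^2G_t(k,s)^2\big(\sigma_t(\bar P_{kj})-\sigma_t(\bar P_{lj})\big)^2.$$
Here the first part contributes at most $C\sum_{\mathcal C_1} nPa_{sj}^2r_s(t)/t\le CV_1$. For the second part, fix $j,t,k$. The sum of $n_sP_{sj}a_{sj}^2G_t(k,s)^2$ over the cells of column $j$ at level $t$ is at most $4t^2\sum_sn_sG_t(k,s)=4t^2$. By (4), the second part therefore contributes at most $C\lambda\mathcal E(\bar P)\le C\mathcal B$. This proves (15).

*Step 4: isolating one observation.* Let $J_s$ be the first successor drawn at a visited state $s$, and put
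$$x_s=\alpha\big[U_s-\rho_{sJ_s}(e_{J_s}-\bar P_s)\big].$$
This vector sums to zero and does not depend on $J_s$. Let $q_{sj}$ be coordinate $j$ of $\Pi(X^{sj})$, where $X^{sj}=\bar P_s+x_s+\alpha\rho_{sj}(e_j-\bar P_s)$. The draws at $s$ are exchangeable, so for any bounded $\Phi$,
$$\mathbb E\big[c_{sj}\Phi(Q_{sj})\big]=n_sP_{sj}\,\mathbb E\Phi(q_{sj}).\tag{16}$$

We measure $x_s$ by
$$T_s=\sum_j|x_{sj}|\quad(\nu=0),\qquad T_s=\sum_jx_{sj}^2/\bar P_{sj}\quad(\nu=1).$$
When $\nu=1$, the ramp ensures that $x_{sj}=0$ wherever $\bar P_{sj}=0$. We have
$$\sum_sn_s\mathbb ET_s\le\begin{cases}6\alpha V_0,&\nu=0,\\ C\alpha^2V_1,&\nu=1.\end{cases}\tag{17}$$
For $\nu=0$, this follows from $\mathbb E|\xi|\le2nP$, $\|e_j-\bar P_k\|_1\le2$, $\sum_kn_kw_k^{sj}\le1$ and $\rho\le1$.

For $\nu=1$, use the form $\mathsf q(Y)=\sum nY^2/\bar P$, summed where $\bar P>0$. On the support of $w^{sj}$ we have $\bar P_{kj}>t/2$, so
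$$\mathsf q(U^{sj})=\sum_{k:\,w_k^{sj}>0}n_k(w_k^{sj})^2(1/\bar P_{kj}-1)\le2\rho_{sj}/t.$$
Thus $\mathbb E\,\mathsf q(U)\le8\sum n\rho\le CV_1$. The subtracted term in $x_s/\alpha$ contributes at most $\sum nP\rho^2/\bar P\le CV_1$. This proves (17).

Next we control the projection. Since $X^{sj}$ sums to one, $\Pi(X^{sj})=(X^{sj}-\tau_{sj})_+$ for some $\tau_{sj}\ge0$ with $\sum_i\min\{X_i^{sj},\tau_{sj}\}=0$. Also $X^{sj}_i\ge\frac34\bar P_{si}-|x_{si}|$, so
$$\min\{X_i^{sj},\tau_{sj}\}\ge\tfrac12\min\{\bar P_{si},\tau_{sj}\}-\big(|x_{si}|-\bar P_{si}/4\big)_+.$$
Sum over $i$ and use $(|x|-p/4)_+\le\min\{|x|,x^2/p\}$ for $p>0$. With $\tau_s=\max_j\tau_{sj}$, we obtain
$$\sum_i\min\{\bar P_{si},\tau_s\}\le2T_s,\qquad q_{sj}\ge\bar P_{sj}+x_{sj}+\tfrac12\alpha\rho_{sj}-\tau_s.\tag{18}$$
The second inequality uses $\bar P_{sj}\le1/2$ on $\mathcal C_\nu$.

*Step 5: the regular cells.* Take $\nu=1$. On matched cells put $z=(x+\alpha\rho/2)/\bar P$. By (16) and (18),
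$$\mathbb E\sum_{\rm matched}c\,\phi(Q/\bar P)\ge\mathbb E\sum_{\rm matched}nP\big(z-12z^2-8\min\{1,\tau_s/\bar P\}\big).$$
The two negative terms total at most $C\alpha^2V_1$, by (17), (18) and $\rho\le\bar P$. The part of $z$ that contains $\rho$ contributes at least $\frac\alpha4\sum n\rho\ge\alpha V_1/16$.

For the part that contains $x$, use $\sum_jx_{sj}=0$. Within row $s$,
$$\sum_{\rm matched}\frac{Px}{\bar P}=\sum_{\rm matched}\frac{(P-\bar P)x}{\bar P}-\sum_{\rm unmatched}x\ \ge\ -T_s-\sum_{\rm matched}\frac{(P-\bar P)^2}{\bar P}-\sum_{\rm unmatched}\bar P.$$
Weighted by $n_s$ and summed, this has expectation at least $-C\alpha^2V_1-C\mathcal B$.

Now (14), (15) and $\zeta\ge0$ give $(\alpha/16-C\alpha^2)V_1\le8V_0+C_\vartheta\mathrm{Err}$. A small universal $\alpha$ yields
$$V_1\le CV_0+C_\vartheta\mathrm{Err}.\tag{19}$$

*Step 6: the rare cells.* Take $\nu=0$ with a new $\alpha$, and set $\vartheta=\alpha/1024$. By (18), on matched cells $\phi(q/\bar P)\ge-8|x|/\bar P-8\min\{1,\tau_s/\bar P\}$. So (16)–(18) give
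$$\mathbb E\sum_{\rm matched}c\,\phi(Q/\bar P)\ge-C\alpha V_0.$$
If $Q_{sj}\ge\alpha\kappa_s/8$ and $\Theta_{sj}\le8\vartheta\kappa_s$, then $Q_{sj}/\Theta_{sj}\ge16$. On rare cells with $c>0$, therefore,
$$\zeta\ge13\big(1-\mathbf 1\{Q<\alpha\kappa_s/8\}-\mathbf 1\{\Theta>8\vartheta\kappa_s\}\big).$$
We bound the contribution of each indicator.

If $q_{sj}<\alpha\kappa_s/8$ on a rare cell, then (18) and $\rho_{sj}\ge\kappa_s/2$ give $|x_{sj}|+\tau_s>\alpha\kappa_s/8\ge\bar P_{sj}$. Hence $P_{sj}\le2\bar P_{sj}\le2|x_{sj}|+2\min\{\bar P_{sj},\tau_s\}$. By (16)–(18),
$$\mathbb E\sum_{\mathcal C_0}c\,\mathbf 1\{Q<\alpha\kappa_s/8\}\le C\alpha V_0.$$

For the second indicator, put $f=(\Theta-2\bar P)_+/(2\vartheta)$. If $\Theta_{sj}>8\vartheta\kappa_s$ on a rare cell, then $f_{sj}>2\kappa_s>t$. So the indicator is at most $\sigma_t(f_{sj})$. We have $\sum n(\Theta-2\bar P)_+\le3\Delta(\Theta,\bar P)$, and taking positive parts does not increase energy. By (5),
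$$\mathbb E\Big[\sum nf+\lambda\mathcal E(f)\Big]\le C_\vartheta\mathcal R.$$
Split $c=nP+\xi$. On rare cells $P\le t$, so $\sum_{\mathcal C_0}nP\sigma_t(f)\le2\sum nf$. For the noise, apply Lemma 2 with $u_k^{jt}=t\sigma_t(f_{kj})$. By (4), $\sum_{j,t}\|u^{jt}\|_t^2\le2\sum nf+8\lambda\mathcal E(f)$. The second factor in the lemma is at most $\sqrt{V_0}$, because $r_s(t)\le t$. Thus
$$\mathbb E\sum_{\mathcal C_0}c\,\mathbf 1\{\Theta>8\vartheta\kappa_s\}\le C_\vartheta\mathrm{Err}.$$

Substituting these bounds and (15) into (14) gives
$$(13-C\alpha)V_0\le8V_0+C_\vartheta\mathrm{Err}.$$
The constant $C$ depends on neither $\alpha$ nor $\vartheta$. Choose a universal $\alpha\le1/4$ with $C\alpha\le4$. This fixes $\vartheta$ and gives $V_0\le C\,\mathrm{Err}$. By (13) and (19), $\mathcal V\le C(\mathcal R+\sqrt{\mathcal R\mathcal V})$, and hence $\mathcal V\le C\mathcal R$. □

## C Proofs of the remainder bounds

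We use the matrix Bernstein inequality (Tropp, 2012, Theorem 1.4, applied to both signs). Let $X_i$ be independent centered symmetric $d\times d$ matrices with $\|X_i\|\le B$ and $\|\sum_i\mathbb EX_i^2\|\le v$. Then
$$\Pr\Big(\Big\|\sum_iX_i\Big\|\ge y\Big)\le2d\exp\Big(-\frac{y^2}{2v+2By/3}\Big).$$

**Proof of Theorem 2.** *Step 1: two concentration estimates.* In this appendix, put $U=Z-P$. Stationarity in (2) says that, for every $Y$ with zero row sums,
$$2\lambda\mathcal E(Z,Y)=\sum(c-nZ)Y/P,\quad\text{that is,}\quad\langle U,Y\rangle_H=\sum\xi Y/P-2\lambda\mathcal E(P,Y).\tag{20}$$
Regard $H$ as a positive definite $NK\times NK$ matrix, and let $a_{sj}=H^{-1/2}e_{sj}/P_{sj}$. Then $\sum nP\,aa^\top\preceq I$. The block of $H$ for column $j$ dominates $A^{-1}(D/P_{sj}+2\lambda L)$, so
$$\|a_{sj}\|_2^2\le A\,r_s(P_{sj})/P_{sj}\le b:=A/m.$$
Taking expectations in (20) and then setting $Y=\mathbb EU$ gives $\|\mathbb EU\|_H^2\le2\lambda\mathcal E(P)$. Since $|\mathbb EU_{sj}|/P_{sj}\le\sqrt b\,\|\mathbb EU\|_H$, the bound on $\beta$ follows.

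Let $\Pi_0$ be the orthogonal projection onto the image under $H^{1/2}$ of the matrices with zero row sums. By (20),
$$(U-\mathbb EU)_{sj}/P_{sj}=\sum_{k,i}\xi_{ki}\,a_{sj}^\top\Pi_0a_{ki}.$$
As a sum over independent draws, this has $B\le2b$ and $v\le b$. The matrix $\sum\xi\,aa^\top$ is likewise a sum over draws, with $B\le b$ and $v\le b$.

Apply Bernstein's inequality to each, with $y=2\sqrt{b\log(4NK/\eta)}\le1$, and take a union bound. With probability at least $1-\eta$,
$$|U|\le\epsilon P\ \text{ on all cells},\qquad \Big|\sum\xi YY'/P^2\Big|\le\epsilon\|Y\|_H\|Y'\|_H\ \text{ for all }Y,Y'.\tag{21}$$
We work on this event. The visited rows of $Z$ are positive. The other rows are their harmonic extension, and hence convex combinations of them. Thus $Z\in\mathcal P$.

*Step 2: an exact comparison.* Let $Y=\Theta-Z$. The first inequality in (8) with $Q=Z$ gives $2\lambda\mathcal E(\Theta,Y)\le\sum cY/\Theta$. Subtract (20), and use $1/\Theta=1/Z-Y/(\Theta Z)$ and $\sum nY=0$. The result is
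$$M:=\sum\frac{cY^2}{\Theta Z}+2\lambda\mathcal E(Y)\le-\sum\omega Y,\qquad \omega=\frac UP\Big(\frac cZ-n\Big)=\frac{\xi U}{P^2}-\frac UZ\,\frac{cU}{P^2}.\tag{22}$$

*Step 3: truncation.* Let $p_j$ be the minimum of $P_{sj}$ over visited $s$. In column $j$, define
$$h=\min\{Y^2/p_j,|Y|\},\qquad \tilde Y=\sqrt{p_jh},$$
and let $Y'$ be $Y$ clipped to $[-p_j,p_j]$. Both $\tilde Y$ and $Y'$ are $1$-Lipschitz functions of $Y$, so their energies are at most $\mathcal E(Y)$. Also $|Y'|\le\tilde Y$ and $|Y-Y'|\le h$.

Since $\Theta Z\le4P\max\{P,|Y|\}$, we have $\sum c\tilde Y^2/P^2+2\lambda\mathcal E(Y)\le4M$. By (21), $\|\tilde Y\|_H^2$ and $\|Y'\|_H^2$ are at most $8M$. Hence
$$\sum(n+c/P)h\le A\sum(n/P+c/P^2)\tilde Y^2\le12AM.\tag{23}$$

The second expression for $\omega$, together with (21), $|U/Z|\le2\epsilon$ and Cauchy–Schwarz, gives $|\sum\omega Y'|\le4\epsilon\|U\|_H\|Y'\|_H$. The first expression gives $|\omega|\le2\epsilon(n+c/P)$. Inserting $Y=Y'+(Y-Y')$ into (22),
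$$M\le12\epsilon\|U\|_H\sqrt M+24A\epsilon M.$$
Since $A\epsilon\le1/48$, we get $M\le576\epsilon^2\|U\|_H^2$. Finally, $Y^2/(\Theta+Z)\le2h$, so $\Delta(\Theta,Z)\le24AM$ by (23). □

**Proof of Proposition 1.** The Newton step minimizes (2), with $P$ replaced by $\hat p$, on the affine hull of the face. It is feasible when $\max|x|\le1/2$. So (22) holds on the observed cells for $\hat P^{\mathcal O}$ and $Z^{\mathcal O}$, with $\hat p$ in place of $P$ and $\xi=0$. With $y=\hat P^{\mathcal O}/Z^{\mathcal O}-1>-1$, it gives
$$\sum\frac{cy^2}{1+y}\le M\le\sum cx^2y.$$
For $y>0$,
$$x^2y\le\frac{y^2}{4(1+y)}+x^4(1+y)\le\frac{y^2}{4(1+y)}+x^4+\frac{x^2y}4.$$
Hence $x^2y\le y^2/(3(1+y))+4x^4/3$, which also holds for $-1<y\le0$. It follows that $M\le2\sum cx^4$.

Stationarity of the Newton step in the direction $Z^{\mathcal O}-\hat p$ gives $\sum cx^2\le\delta^2$. If $\delta<1/4$, then $\max|x|\le\delta/\sqrt{c_{\min}}<1/4$, and so $M\le2\delta^4/c_{\min}<1/128$. This forces $|y|\le1/10$. Therefore $\hat P^{\mathcal O}Z^{\mathcal O}\le2\hat p^2$, and $\|\hat P^{\mathcal O}-Z^{\mathcal O}\|_0^2\le2M\le4\delta^4/c_{\min}$. □

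## D Proofs for the two graphs

**Proof of Proposition 2.** Eliminating the second column in (2) gives the stated $S$, which is a stochastic matrix. Here $L=I-\mathbf 1\mathbf 1^\top/N$ and $4\lambda p(1-p)\ge3\sqrt N/32$. Hence
$$\mathbb E\Delta(Z,P)\le\mathbb E\sum(Z-P)^2/P=\operatorname{Tr}S^2\le1+(32/3)^2\le115.$$

Let $q$ be the fraction of states at which successor $1$ is drawn. By Markov's inequality, $q\le2p\le1/2$ with probability at least $1/2$. We show that on this event $\Theta_{s1}=0$ at all other states. This is clear if $q=0$.

If $q>0$, strict convexity and symmetry imply that the first column equals some $a$ where successor $1$ was drawn and some $b$ elsewhere. The objective divided by $N$ is
$$-q\log a-(1-q)\log(1-b)+2\lambda q(1-q)(a-b)^2.$$
At $b=0$ and $a=(4\lambda(1-q))^{-1/2}\le1$, the derivative in $a$ vanishes. The derivative in $b$ is $(1-q)(1-4\lambda qa)$, which is nonnegative because $4\lambda q^2\le1/2\le1-q$. So this point is the minimizer.

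At least $N/2$ cells then contribute $p$ each to the loss. Hence $\mathbb E\Delta(\Theta,P)\ge Np/4$. □

**Proof of (3) and Corollary 1.** *Upper bound.* The eigenvalues of $L$ are $4\sin^2(\pi k/N)\ge16(k/N)^2$ for $-N/2<k\le N/2$. By symmetry,
$$r_s(t)=\frac{\operatorname{Tr}G_t}N\le\frac1N+2\int_0^\infty\frac{du}{1+32\lambda tu^2}\le\frac1N+\frac1{\sqrt{\lambda t}}.$$
Thus $\psi_s\le1/N+\lambda^{-1/3}$, and Theorem 1 gives
$$\mathbb E\Delta(\Theta,P)\le C\big(\lambda/N+K+KN\lambda^{-1/3}\big).$$
For $K\le N^{2/3}$ this is at most $CK^{3/4}N^{1/2}$. For larger $K$, use $\Delta\le2N$.

*Lower bound.* By using only $\lfloor N^{2/3}\rfloor\ge2$ successors if necessary, assume $K\le N^{2/3}$. Let $\ell=\lceil K^{1/4}N^{1/2}\rceil$, so that $K\le\ell\le N$. Choose $\lfloor N/\ell\rfloor$ disjoint blocks of $\ell$ consecutive states. At the $i$-th state of a block put $b_s=\min\{i,\ell+1-i\}/(2\ell^2)$, and put $b_s=0$ outside the blocks. The sum of $b$ over a block lies in $[1/8,1/2]$.

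Let $K'=\lfloor K/2\rfloor$. For each block and each $j\le K'$, choose a bit. On that block set $P_{s,2j-1}=b_s$ if the bit is one, and set all other entries of this column to zero. Set $P_{s,2j}=1/K'-P_{s,2j-1}$. These matrices are stochastic and satisfy $\mathcal E(P)\le KN/(4\ell^4)\le1/N$.

Flipping one bit changes the law of the data by at most $1/2$ in total variation. On the corresponding block and column, the squared Hellinger losses of any estimate under the two values of the bit sum to at least $\frac12\sum_{\rm block}b_s\ge1/16$. Under independent uniform bits, each bit therefore contributes at least $1/64$ to the average risk. There are $K'\lfloor N/\ell\rfloor\ge K^{3/4}N^{1/2}/12$ bits, which proves the claim. □
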